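\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\T}{\mathrm{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Sharp Return Times for the Gradient Ratio of\\ Regularized Barzilai-Borwein Methods on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split the gradient of a strictly convex quadratic into its component in the lowest eigenspace, assumed nonzero, and the remainder. Let $r_k$ be the squared norm of the remainder divided by that of the lowest component. A recent analysis of the regularized Barzilai-Borwein (RBB) method predicts $\liminf r_k=0$. We show that the best general bound is $\liminf r_k\le1$, and that it holds for all regularization parameters and all delays of at most $d$ steps. Our main result determines how slowly this threshold can be approached. Suppose that the starting ratio is bounded and that the width of the spectrum is at most $\Gamma>1$ times its first gap. Then the worst-case time to reach $r_k\le1+\eps$, over all dimensions and initial step sizes, is asymptotic to $(4d+1)\ln\Gamma/(2\eps)$ as $\eps\to0$. Without regularization, the lower bound holds at every condition number. With condition numbers sufficiently close to one, it holds on an open set of problems for all sequences of regularization parameters simultaneously.
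\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_\ell$, $\ell\ge2$, and condition number $\kappa$. We study the minimization of $f(\x)=\frac12\x^\T A\x-\bb^\T\x$ by iterations
\begin{equation}\label{iter}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=A\x_k-\bb .
\end{equation}
Steepest descent (SD) uses $\alpha_k^{SD}=\g_k^\T A\g_k/\g_k^\T\g_k$, and its limiting gradient directions were determined by Akaike \cite{Ak}. Barzilai and Borwein \cite{BB} delayed this quotient by one step, which gives the BB1 method. It converges globally \cite{Ra} and R-linearly \cite{DL}. Longer delays were introduced in \cite{FMMR}.

The regularized Barzilai-Borwein (RBB) method of An and Xu \cite{AX,Xu} and its delayed versions take
\begin{equation}\label{rbb}
\alpha_k=\frac{\g_{k-d}^\T A(I+\tau_kA^m)\g_{k-d}}{\g_{k-d}^\T(I+\tau_kA^m)\g_{k-d}},\qquad \tau_k\ge0,\quad m\ge1,\quad k\ge d.
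\end{equation}
The RBB method of \cite{Xu} is the case $d=m=1$, and $\tau_k\equiv0$ then gives BB1. Xu's analysis rests on the ratio
\begin{equation*}
r_k=\frac{\|\g_k-\g_k^{(1)}\|^2}{\|\g_k^{(1)}\|^2},
\end{equation*}
where $\g^{(i)}$ is the projection of $\g$ on the eigenspace of $\lambda_i$. The lowest component decreases geometrically, and $\|\g_k\|^2=(1+r_k)\|\g_k^{(1)}\|^2$. It is therefore natural to ask to what level $r_k$ must return, and how soon. From the difference equation with characteristic polynomial $\zeta^{d+1}-\zeta^d+2$, Xu argues that $\ln r_k$ in general oscillates with exponentially growing amplitude, in any dimension. This would give $\liminf r_k=0$, and it is used to conclude that every $k$ has an $N\ge1$ with $r_{k+N}\le r_k$ \cite[Lemma 3]{Xu}. Shortening this return time is a stated aim of the regularization.

That argument treats the forcing term of the difference equation as bounded, but the bound obtained for it depends on $r_k$. Although R-linear convergence can be proved in other ways \cite{Dai03}, known examples limit what can be true of $r_k$. The balanced BB1 orbit on two eigenvectors has $r_k\equiv1$ \cite{Dai13,LS}. The attracting cycle of Li, Jiang and Hong \cite{LJH} keeps $r_k$ away from zero on an open set of problems in each dimension $n\ge4$. Logarithmic ratios of components were also studied in a simplified model by Dai and Fletcher \cite{DF}, and in dimension three by Gu \cite{Gu}. Yang and Yuan found the sharp root factor $(\kappa-1)/(\kappa+1)$ for fixed BB rules \cite{YY1}, and a Lyapunov function built from the two extreme components \cite{YY2}. We know of no earlier sharp estimate of the return time of $r_k$.

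Our results are stated in terms of the gap ratio $\Gamma(A)=(\lambda_\ell-\lambda_1)/(\lambda_2-\lambda_1)$. They assume $\g_0^{(1)}\ne\mathbf0$ and treat $\alpha_0,\dots,\alpha_{d-1}>\lambda_1$ as initial data.
\begin{itemize}
\item For a class of methods containing \eqref{rbb} and allowing variable delays, we prove $\liminf r_k\le1$, with a return time independent of the dimension. Thus the gradient comes back infinitely often to any cone of half-angle greater than $45^\circ$ around the lowest eigenspace. Moreover, $r_k<1$ infinitely often unless the method approaches a balanced zigzag (Theorem \ref{thm:finite} and Corollary \ref{cor:dich}).
\item Fix $\Gamma,R>1$. Over all dimensions and all data with $\Gamma(A)\le\Gamma$ and $r_d\le R$, the worst-case time to reach $r_k\le1+\eps$ is
\begin{equation}\label{law}
\Big(\frac{4d+1}{2}\ln\Gamma+o(1)\Big)\frac1\eps\qquad(\eps\to0)
\end{equation}
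(Theorems \ref{thm:upper} and \ref{thm:lower}). By this measure BB1 is asymptotically five times slower than SD.
\item No choice of $\tau_k$ improves \eqref{law}, even if it is made with full knowledge of the problem. One open set of data, of dimension $O(1/\eps)$ and with $\kappa$ close to one, is slow for all parameter sequences. Such a statement is impossible at a fixed $\kappa$, but for $\tau_k\equiv0$ the lower bound holds at every $\kappa>1$.
\end{itemize}

Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:lower} constructs the slow orbits, in which a narrow packet of gradient energy travels up the spectrum. Section \ref{sec:par} discusses what regularization can change.

\section{Return time analysis}\label{sec:upper}

\subsection{Preliminary settings}

\begin{definition}
Let $d\ge0$ be an integer. A \emph{$d$-run} is a sequence \eqref{iter} with $\g_0^{(1)}\ne\mathbf0$ and $\alpha_0,\dots,\alpha_{d-1}>\lambda_1$, such that for each $k\ge d$,
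\begin{equation}\label{class}
\alpha^{SD}_{v(k)}\le\alpha_k\le\lambda_\ell\qquad\text{for some }v(k)\in\{k-d,\dots,k\}.
\end{equation}
If some $r_k$ vanishes, we stop and set all later ratios to zero. Until then $\alpha_k>\lambda_1$, so the ratios are well defined.

We write $N_d(\Gamma,R,\eps)$ for the supremum of $\min\{k\ge0:r_k\le1+\eps\}$ over all $n$, all $A$ with $\Gamma(A)\le\Gamma$, and all $d$-runs with $r_d\le R$. Throughout, $\Gamma,R>1$.
\end{definition}

A positive nondecreasing spectral weight can only increase a Rayleigh quotient. Hence \eqref{rbb} generates a $d$-run for every sequence $\tau_k$, including the adaptive ones of \cite{Xu}. So does any rule between the two BB steps, with $d=1$. A tail of a $d$-run is again a $d$-run.

For $2\le i\le\ell$ put
\begin{equation*}
\sigma_i=\frac{\lambda_i-\lambda_1}{\lambda_2-\lambda_1}\in[1,\Gamma],\quad
t_k=\frac{\lambda_2-\lambda_1}{\alpha_k-\lambda_1},\quad
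y_{k,i}=t_k\sigma_i,\quad
u_{k,i}=\frac{\|\g_k^{(i)}\|}{\|\g_k^{(1)}\|}.
\end{equation*}
Then $r_k=\sum_iu_{k,i}^2$. With $v=v(k)$, equations \eqref{iter} and \eqref{class} give
\begin{equation}\label{dyn}
u_{k+1,i}=|1-y_{k,i}|\,u_{k,i},\qquad \sum_iy_{k,i}u_{v,i}^2\le1+r_v .
\end{equation}
For $p\ge1$ let $\varphi_p(y)=2(y/2)^p(2-y)$. The inequality in \eqref{dyn} is equivalent to
\begin{equation}\label{supply}
\sum_i\sigma_i^{-p}\varphi_p(y_{k,i})u_{v,i}^2\ge2(t_k/2)^p(r_v-1).
\end{equation}

The lemmas of this section concern a $d$-run with $d\ge1$ such that
\begin{equation}\label{stand}
\Gamma(A)\le\Gamma,\qquad r_d\le R,\qquad r_k\ge1\quad(0\le k<N),
\end{equation}
where $2d<N\le\infty$. The case $d=0$ is covered in Remark \ref{rem:zero}. By \eqref{class} and \eqref{dyn},
\begin{equation}\label{range}
1/\Gamma\le t_k\le2,\qquad 1/\Gamma\le y_{k,i}\le2\Gamma,\qquad u_{k+1,i}\le2\Gamma u_{k,i}\qquad(d\le k<N).
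\end{equation}

\subsection{Two energy inequalities}

We omit the index $i$ when working with a single component. To account for the delay we use a weighted sum of past increments, a standard device for delayed iterations (see, e.g., \cite{PXYY}). Set
\begin{equation*}
S_k=\sum_{j=1}^d(u_{k-j+1}-u_{k-j})^2,\qquad M_k=\sum_{j=1}^d(d+1-j)(u_{k-j+1}-u_{k-j})^2 .
\end{equation*}
With $\nu(y)=\min\{y,|y-2|\}$ we have $|u_{k+1}-u_k|=\nu(y_k)u_k$. Therefore
\begin{equation}\label{ids}
\begin{gathered}
u_{k+1}^2-u_k^2=y_k(y_k-2)u_k^2,\qquad M_{k+1}-M_k=d\,\nu(y_k)^2u_k^2-S_k,\\
(u_k-u_v)^2\le dS_k,\qquad M_k\le dS_k .
\end{gathered}
\end{equation}
Maximizing over $u_v$ shows that, for $B>0$ and $\varphi<B$,
\begin{equation}\label{square}
\varphi u_v^2-B(u_k-u_v)^2\le\frac{\varphi}{1-\varphi/B}\,u_k^2 .
\end{equation}
Finally, Bernoulli's inequality gives
\begin{equation}\label{bern}
\frac1{\varphi_p(y)}\ge\frac1{2(2-y)}+\frac p4\qquad(0<y<2).
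\end{equation}

From now on let $P=2048\,d^3\ln(2\Gamma)$ and $p=4d+1$, and define
\begin{equation*}
\Psi_k=\sum_i\sigma_i^{-P}\Big(u_{k,i}^2+\frac{M_{k,i}}{4d}\Big),\qquad
\Phi_k=\sum_i\sigma_i^{-p}\big(u_{k,i}^2+2M_{k,i}\big).
\end{equation*}
The first energy is monotone under \eqref{stand}. The second has the sharp exponent, but is monotone only up to a cubic error.

\begin{lemma}\label{lem:psi}
Under \eqref{stand}, for $2d\le k<N$,
\begin{equation}\label{psi}
\Psi_k-\Psi_{k+1}\ge2\Big(\frac{t_k}2\Big)^P(r_v-1)+\sum_i\sigma_i^{-P}\Big(\frac14y_{k,i}(y_{k,i}-2)^2u_{k,i}^2+\frac{S_{k,i}}{8d}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a component. Write $y=y_k$, $\xi=y-2$, $\varphi=\varphi_P(y)$, $B=1/(8d^2)$ and $\xi_0=B/16$. Note that $P\ge2/\xi_0=32/B$. By \eqref{supply} and \eqref{ids}, it suffices to prove
\begin{equation}\label{goal}
Fu_k^2+\varphi u_v^2-B(u_k-u_v)^2\le0,\qquad F=y\xi+\tfrac14\nu(y)^2+\tfrac14y\xi^2 .
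\end{equation}
If $\xi>\xi_0$, then $F\le\xi y^2$, so \eqref{range} gives $Fu_k^2\le\xi(2\Gamma)^{2d+2}u_v^2$. Also $-\varphi\ge\xi e^{P\xi_0/4}=\xi(2\Gamma)^{4d}$, and \eqref{goal} follows. The case $\xi=0$ is trivial.

In the other cases we use \eqref{square}, which applies because $\varphi\le B/2$ by \eqref{bern}. We must show $F+\widehat\varphi\le0$, where $1/\widehat\varphi=1/\varphi-1/B$.

If $0<\xi\le\xi_0$, then $F\le2\xi(1+\xi)$ and $-\varphi\ge2\xi(1+P\xi/2)$. Hence
\[
\frac1{2\xi(1+\xi)}-\frac1{|\varphi|}\ge\frac{P/2-1}{2(1+\xi)(1+P\xi/2)}\ge\frac{P/4}{4P\xi_0}=\frac1B ,
\]
which says that $-\widehat\varphi\ge2\xi(1+\xi)$.

If $1\le y<2$, then $F\le-2|\xi|(1-\frac78|\xi|)$. By \eqref{bern},
\[
\widehat\varphi\le\frac{2|\xi|}{1+P|\xi|/4}\le\frac{2|\xi|}{1+7|\xi|}\le2|\xi|\big(1-\tfrac78|\xi|\big).
\]

If $y<1$, then $F\le-y|\xi|/4$ and $\widehat\varphi\le2\varphi=2y|\xi|(y/2)^{P-1}\le y|\xi|/4$.
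\end{proof}

Put
\[
V_k=\sum_i(y_{k,i}-2)^2u_{k,i}^2,\qquad T_k=\sum_i|y_{k,i}-2|^3u_{k,i}^2,\qquad \Delta_k=V_k+r_{v(k)}-1 .
\]
In this section, $C$ and the constants in $O(\cdot)$ depend only on $d,\Gamma,R$.

\begin{lemma}\label{lem:phi}
Under \eqref{stand}, for $2d\le k<N$,
\[
\Phi_{k+1}-\Phi_k\le-2(t_k/2)^p(r_v-1)+CT_k .
\]
\end{lemma}

\begin{proof}
By \eqref{bern}, $\varphi_p\le4/p<2/d$. Using \eqref{ids} and \eqref{square} with $B=2/d$, we get for each component
\[
(u_{k+1}^2+2M_{k+1})-(u_k^2+2M_k)+\varphi_p(y_k)u_v^2\le D(y_k)u_k^2,
\]
where
\[
D(y)=\frac{\varphi_p(y)}{1-d\varphi_p(y)/2}+y(y-2)+2d\,\nu(y)^2 .
\]
Since $\varphi_p(2+\xi)=-2\xi-p\xi^2+O(|\xi|^3)$,
\[
D(2+\xi)=(4d+1-p)\xi^2+O(|\xi|^3)=O(|\xi|^3).
\]
As $D$ is continuous, $D(y)\le C|y-2|^3$ on $[1/\Gamma,2\Gamma]$. Multiply by $\sigma_i^{-p}$, sum, and apply \eqref{supply}.
\end{proof}

\begin{lemma}\label{lem:quiet}
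Under \eqref{stand}, $\sum_{2d\le k<N}\Delta_k\le C$. If $3d\le k<N$ and $\Delta_j\le\theta\le1$ for $k-d\le j\le k$, then each of
\[
r_k-1,\qquad \Psi_k-(t_k/2)^P,\qquad \Phi_k-(t_k/2)^p,\qquad \min_i|y_{k,i}-2|
\]
is $O(\sqrt\theta)$.
\end{lemma}

\begin{proof}
By \eqref{range}, $\Psi_{2d}\le C$ and the right side of \eqref{psi} is at least $\Delta_k/C$. Summation gives the first claim.

Since $\nu(y)\le|y-2|$, we have $\sum_i(u_{j+1,i}-u_{j,i})^2\le V_j$. Thus $|\sqrt{r_k}-\sqrt{r_v}|\le d\sqrt\theta$ and $\sum_iM_{k,i}\le d^2\theta$. In particular $r_k=1+O(\sqrt\theta)$. For $s\in\{p,P\}$, the Cauchy-Schwarz inequality and \eqref{range} give
\[
\sum_i\sigma_i^{-s}u_{k,i}^2=t_k^s\sum_iy_{k,i}^{-s}u_{k,i}^2=(t_k/2)^sr_k+O\big(\sqrt{V_kr_k}\big).
\]
Finally, $\min_i(y_{k,i}-2)^2\le V_k/r_k\le\theta$.
\end{proof}

\begin{remark}\label{rem:zero}
A $0$-run with $1\le r_0\le R$ is a $1$-run with $r_1\le4\Gamma^2R$. For it we take $\Psi_k$ and all index ranges from the case $d=1$, but set $p=1$ and $\Phi_k=\sum_i\sigma_i^{-1}u_{k,i}^2$. Lemma \ref{lem:phi} still holds, because $v=k$ and $u_{k+1}^2-u_k^2+\varphi_1(y_k)u_k^2=0$. Lemma \ref{lem:quiet} and the proofs below are unchanged.
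\end{remark}

\subsection{Upper bounds in any dimension}

\begin{theorem}\label{thm:finite}
For each $d\ge0$ there is a constant $C_d$, depending only on $d$, such that
\[
N_d(\Gamma,R,\eps)\le C_d\,(\Gamma+\eps^{-1})\big(\ln^2(2\Gamma)+\ln R\big)\qquad(0<\eps\le1).
\]
In particular, every $d$-run satisfies $\liminf_kr_k\le1$.
\end{theorem}

\begin{proof}
Suppose that $r_k>1+\eps$ for $k<N$. Then $2(r_v-1)\ge\eps r_v$, so the right side of \eqref{psi} is at least
\[
\sum_i\sigma_i^{-P}\Big(\eps\,(y_{k,i}/2)^Pu_{v,i}^2+\frac14y_{k,i}(y_{k,i}-2)^2u_{k,i}^2+\frac{S_{k,i}}{8d}\Big).
\]
For a component with $y\ge2-1/P$, use $(y/2)^P\ge1/2$ and $u_k^2\le2u_v^2+2dS_k$. For any other component, $y(y-2)^2\ge\min\{\Gamma^{-1},P^{-2}\}$. Since $P^2/\Gamma$ is bounded in terms of $d$, and $M_k\le dS_k$, there is $c_d>0$ with
\[
\Psi_{k+1}\le\big(1-c_d\min\{\eps,\Gamma^{-1}\}\big)\Psi_k\qquad(2d\le k<N).
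\]
The bound follows from $\Psi_{2d}\le(1+d)(2\Gamma)^{2d}R$ and $\Psi_k\ge\Gamma^{-P}$ for $2d\le k<N$. Applying it to the tails of a run proves the last assertion.
\end{proof}

The qualitative assertion alone can also be obtained by an induction over the eigenvalues in the manner of \cite{Ra}. The energy $\Psi_k$ describes the borderline case as well.

\begin{corollary}\label{cor:dich}
If a $d$-run has $r_k\ge1$ for all large $k$, then there is $j\ge2$ such that $\alpha_k\to(\lambda_1+\lambda_j)/2$, $u_{k,j}\to1$, and $u_{k,i}\to0$ for all other $i\ge2$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:quiet} to a tail, with $N=\infty$. It gives $V_k\to0$, $r_k\to1$ and $\Psi_k-(t_k/2)^P\to0$. Since $\Psi_k$ is monotone, $t_k$ has a limit $t$. Now $V_k\to0$ forces $u_{k,i}\to0$ unless $t\sigma_i=2$.
\end{proof}

To obtain the sharp constant, we show that the cubic errors in Lemma \ref{lem:phi} have a small sum once a bounded number of iterations is discarded. The monotone energy controls what happens during those iterations.

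\begin{theorem}\label{thm:upper}
For fixed $d\ge0$ and $\Gamma,R>1$,
\[
\limsup_{\eps\to0}\ \eps N_d(\Gamma,R,\eps)\le\frac{4d+1}2\ln\Gamma .
\]
\end{theorem}

\begin{proof}
Take a run with $r_k>1+\eps$ for $k<N$, and let $I=\{2d,\dots,N-1\}$. By Theorem \ref{thm:finite}, $N=O(1/\eps)$. All $o(1)$ terms refer to $\eps\to0$ and are uniform over such runs.

\emph{Step 1: quiet indices.} Call $k$ quiet if every $j\in\{k-d,\dots,k\}$ lies in $I$ and has $\Delta_j\le\sqrt\eps$. By Lemma \ref{lem:quiet}, all but $O(\eps^{-1/2})$ indices in $I$ are quiet, and at a quiet index
\begin{equation}\label{quiet}
\Phi_k=(1+o(1))(t_k/2)^p,\qquad\Psi_k=(1+o(1))(t_k/2)^P,\qquad 2/\Gamma-o(1)\le t_k\le2 .
\end{equation}

\emph{Step 2: the cubic error.} Fix $0<\eta<1/\Gamma$. Choose an integer $L$ and then $\theta>0$ such that
\[
4\eta^{-2}(2\Gamma)^3(1+\eta/2)^{-2L}\le\eta,\qquad 3\Gamma^2L\sqrt\theta\le\eta/2 .
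\]
Call $k$ regular if every $j$ with $|j-k|\le L$ lies in $I$ and has $V_j\le\theta$. By Lemma \ref{lem:quiet}, the number of other indices in $I$ is bounded independently of $\eps$. We claim that
\begin{equation}\label{cubic}
T_k\le\eta\,(V_{k-L}+V_k+V_{k+L})\qquad\text{for regular }k .
\end{equation}
For $j,j+1\in I$ we have $r_{j+1}\ge1$, so the triangle inequality and \eqref{range} give
\[
|t_{j+1}-t_j|\le\Big(\sum_i(y_{j+1,i}-y_{j,i})^2u_{j+1,i}^2\Big)^{1/2}\le\sqrt{V_{j+1}}+2\Gamma\sqrt{V_j}.
\]
Hence $|y_{j,i}-y_{k,i}|\le\eta/2$ whenever $k$ is regular and $|j-k|\le L$.

Components with $|y_{k,i}-2|\le\eta$ contribute at most $\eta V_k$ to $T_k$. If $y_{k,i}>2+\eta$, the component is multiplied by at least $1+\eta/2$ at each step of the window, and we put $j=k+L$. If $y_{k,i}<2-\eta$, it is multiplied by at most $1-\eta/2$ at each step, because $y\ge1/\Gamma>\eta$ throughout, and we put $j=k-L$. In both cases
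\[
u_{k,i}\le(1+\eta/2)^{-L}u_{j,i},\qquad|y_{j,i}-2|\ge\eta/2 .
\]
By the choice of $L$, $|y_{k,i}-2|^3u_{k,i}^2\le\eta(y_{j,i}-2)^2u_{j,i}^2$. This proves \eqref{cubic}. Consequently the sum of $T_k$ over regular $k$ is at most $C\eta$, with $C$ independent of $\eta$.

\emph{Step 3: summation.} The regular indices form a number of maximal intervals that is bounded independently of $\eps$. In each interval containing a quiet index, let $a\le b$ be the first and last quiet ones. For $a\le k<b$, Lemma \ref{lem:phi} and $\Phi_k\ge\Gamma^{-p}$ give
\[
\ln\frac{\Phi_{k+1}}{\Phi_k}\le\frac{\Phi_{k+1}-\Phi_k}{\Phi_k}\le-2\eps\,\frac{(t_k/2)^p}{\Phi_k}+CT_k .
\]
The first term on the right is always negative, and equals $-2\eps(1+o(1))$ at quiet indices. The intervals $[a,b)$ together contain $N-o(1/\eps)$ quiet indices. Summing and using \eqref{quiet},
\[
2\eps N\le\sum_{(a,b)}\ln\frac{\Phi_a}{\Phi_b}+C\eta+o(1)=\frac pP\sum_{(a,b)}\ln\frac{\Psi_a}{\Psi_b}+C\eta+o(1).
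\]
Since $\Psi_k$ is nonincreasing on all of $I$, the last sum, if nonempty, is at most $\ln(\Psi_{a'}/\Psi_{b'})$, where $a'$ is the first $a$ and $b'$ the last $b$. By \eqref{quiet} this is at most $P\ln\Gamma+o(1)$. Thus $2\eps N\le p\ln\Gamma+C\eta+o(1)$. Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The preceding proof suggests what a slowest run looks like. The energy outside the lowest eigenspace should stay near $y=2$, while $t_k$ decreases geometrically. We first find such a solution with infinitely many eigenvalues, and then correct a truncation of it to an exact orbit.

\subsection{A self-similar solution}

Let $h>0$ be small and $q=e^h$. Define probabilities by
\[
\pi_j=\pi_0\prod_{i=1}^j(q^i-1)^{-2}\quad(j\ge0),\qquad\pi_j=0\quad(j<0).
\]
Up to normalization and a factor $q^{-j}$, these are Al-Salam-Carlitz weights \cite{AC}. We need only the identity
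\begin{equation}\label{shift}
(q^j-1)^2\pi_j=\pi_{j-1}\qquad(j\in\mathbb Z).
\end{equation}
It says that one gradient step moves this profile one place along the geometric grid. Let $Y$ take the value $q^j$ with probability $\pi_j$. Then $Y\ge1$ and all its moments are finite.

\begin{lemma}\label{lem:Y}
As $h\to0$, $\E(Y-2)^2\le2h$ and $\E Y=2-h/2+o(h)$. For each $\eta\in(0,1/2)$ there is $\beta>0$ such that, for small $h$,
\[
\E\big[1+Y;\ |Y-2|>\eta\big]\le e^{-\beta/h}.
\]
\end{lemma}

\begin{proof}
By \eqref{shift}, $\E[(Y-1)^2\phi(Y)]=\E\phi(qY)$. The choices $\phi=1$ and $\phi(y)=1/y$ give
\[
\E Y^2=2\E Y,\qquad \E Y=2-(1-q^{-1})\E Y^{-1}.
\]
Hence $\E(Y-2)^2=4-2\E Y\le2h$. It follows that $\E Y^{-1}\to1/2$, which gives the expansion of $\E Y$.

For the tails, $\pi_j\le(1+\eta/2)^{-2}\pi_{j-1}$ when $q^j\ge2+\eta/2$, and $\pi_{j-1}\le(1-\eta/2)^2\pi_j$ when $1\le q^j\le2-\eta/2$. Each of the intervals $[2-\eta,2-\eta/2]$ and $[2+\eta/2,2+\eta]$ contains a number of grid points of order $1/h$. Summing the geometric series proves the bound.
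\end{proof}

\subsection{An exact orbit in finite dimension}

Truncating the profile causes an exponentially small error. For $d\ge1$, however, the forward iteration is exponentially unstable, so this error cannot be ignored. We therefore solve for all the step sizes at once.

\begin{proposition}\label{prop:wave}
Fix $d\ge0$ and $0<\gamma<\ln\Gamma$, and let $K=\lfloor\gamma/h\rfloor$. For all small $h$ there are a diagonal matrix $A_0$ of order $O(1/h)$, with simple spectrum and least eigenvalue $0$, a vector $\g_0$, and numbers $s_0,\dots,s_{d-1}>0$ with the following property. For every $\lambda_1>0$, the matrix $A=A_0+\lambda_1I$ has $\Gamma(A)<\Gamma$, and method \eqref{rbb} with $\tau_k\equiv0$ and $\alpha_k=\lambda_1+1/s_k$ for $k<d$ satisfies
\[
r_k=1+\frac{4d+1}2\,h+o(h)\qquad\text{uniformly for }0\le k\le K .
\]
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1/2)$ with $e^\gamma(2+\eta)/(2-\eta)<\Gamma$, and take $\beta$ from Lemma \ref{lem:Y}. Constants in this proof are independent of $h$ and of all indices. Let
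\[
J=\{j:\ 2-\eta\le q^j\le(2+\eta)q^K\},\qquad A_0=\operatorname{diag}\big(0,(q^j)_{j\in J}\big).
\]
The claims about the order and the gap ratio are immediate.

\emph{Step 1: the equations.} For $z=(z_0,\dots,z_{K+d})$ set $s_i=q^{-i}(1+z_i)$. For $0\le k\le K$ define the polynomials
\[
\mu_{k,j}(z)=\pi_j\prod_{0\le i<k}(s_iq^j-1)^2,\qquad Q_k=\sum_{j\in J}\mu_{k,j},\qquad H_k=\sum_{j\in J}(s_{k+d}q^j-1)\mu_{k,j}.
\]
Suppose that $z$ is real and small, and that $H_0=\dots=H_K=H>0$. Take $\g_0=(\sqrt H,(\sqrt{\pi_j})_{j\in J})$ and $\alpha_k=\lambda_1+1/s_k$. The squared components of $\g_k$ are then proportional to $(H,(\mu_{k,j})_{j\in J})$. Therefore
\begin{equation}\label{realize}
r_k=\frac{Q_k}H,\qquad\alpha_k^{SD}-\lambda_1=\frac{\sum_{j\in J}q^j\mu_{k,j}}{H+Q_k}=\frac1{s_{k+d}} .
\end{equation}
So $\alpha_{k+d}=\alpha_k^{SD}$, as required. It remains to solve $G(z)=0$, where $G_k=H_{k+1}-H_k$ for $0\le k<K$.

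By \eqref{shift}, $\mu_{k,j}(0)=\pi_{j-k}$. If $j\notin J$ and $0\le k\le K$, then $|q^{j-k}-2|>\eta$. Lemma \ref{lem:Y} gives
\begin{equation}\label{zero}
Q_k(0)=1+O(e^{-\beta/h}),\qquad H_k(0)=q^{-d}\E Y-1+O(e^{-\beta/h}).
\end{equation}
In particular $\|G(0)\|_\infty\le C_1e^{-\beta/h}$ for some constant $C_1$.

\emph{Step 2: the nonlinear remainder.} Let $z$ be complex with $\|z\|_\infty\le h^2$. For integers $l\ne0$ we have $|q^l/(q^l-1)|\le2/h$. Thus
\[
|s_iq^j-1|\le(1+2h)|q^{j-i}-1|\quad(i\ne j),\qquad |s_jq^j-1|\le h^2 .
\]
Since $(1+2h)^{2K}$ is bounded, \eqref{shift} yields $|\mu_{k,j}|\le C\pi_{j-k}$ for $j\ge k$. For $j<k$ it yields $|\mu_{k,j}|\le Ch^4$, because $|q^{j-i}-1|<1$ for $i>j$. There are at most $K$ indices of the second kind in $J$, and $|s_{k+d}q^j-1|\le1+2q^{j-k}$. Hence $Q_k$ and $H_k$ are bounded by a constant on this polydisc. Cauchy's estimates on complex lines give, for $\|z\|_\infty\le h^2/2$,
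\begin{equation}\label{cauchy}
\begin{aligned}
|Q_k(z)-Q_k(0)|+|H_k(z)-H_k(0)|&\le Ch^{-2}\|z\|_\infty,\\
\|G(z)-G(0)-G'(0)z\|_\infty&\le Ch^{-4}\|z\|_\infty^2 .
\end{aligned}
\end{equation}

\emph{Step 3: the linearization.} Terms with $j<k$ contain the factor $z_j^2$ and do not contribute to $H_k'(0)$. Differentiating the others gives
\[
H_k'(0)z=b_kz_{k+d}+\sum_{i<k}a_{k,i}z_i,\qquad
a_{k,i}=\sum_{j\in J,\ j\ge k}(q^{j-k-d}-1)\,\psi(q^{j-i})\,\pi_{j-k},
\]
where $\psi(y)=2y/(y-1)$ and $b_k=\sum_{j\in J}q^{j-k-d}\pi_{j-k}=2+o(1)$. By Lemma \ref{lem:Y},
\[
a_{k,i}=a_{k-i}+O(h^{-1}e^{-\beta/h}),\qquad a_l=\E\big[(q^{-d}Y-1)\psi(q^lY);\ |Y-2|\le\eta\big].
\]
Here $a_1=4+o(1)$. Moreover $|a_{l+1}-a_l|\le Ch$ for all $l\ge1$, since $y\psi'(y)$ is bounded on $[3/2,\infty)$. Consequently $G'(0)=\mathcal L+\mathcal E$, where
\begin{align*}
(\mathcal Lz)_k&=2(z_{k+d+1}-z_{k+d}+2z_k),\\
|(\mathcal Ez)_k|&\le o(1)\big(|z_{k+d+1}|+|z_{k+d}|+|z_k|\big)+Ch\sum_{i<k}|z_i| .
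\end{align*}
The symbol $\chi(\zeta)=2(\zeta^{d+1}-\zeta^d+2)$ of $\mathcal L$ is twice the characteristic polynomial in \cite{Xu}.

Fix $\rho>1$ such that $\rho^\gamma\le e^{\beta/4}$ and $\chi$ has no zero on $|\zeta|=\rho$. On this circle $1/\chi$ has a Laurent expansion $\sum_lc_l\zeta^l$ with $\sum_l|c_l|\rho^l<\infty$. Extend $w\in\mathbb R^K$ by zero to all integer indices. Then $z_k=\sum_lc_lw_{k+l}$ solves $\mathcal Lz=w$. This right inverse is bounded, uniformly in $h$, in the norm $\max_k\rho^{-k}|z_k|$. In the same norm $\mathcal E$ has size $o(1)+Ch/(\rho-1)=o(1)$. A Neumann series gives a right inverse $W$ of $G'(0)$ that is also uniformly bounded in this norm. Hence
\[
\|W\|_{\infty\to\infty}\le C\rho^{K+d}\le Ce^{\beta/(4h)} .
\]

\emph{Step 4: the correction.} On the real ball $\|w\|_\infty\le2C_1e^{-\beta/h}$ we have $\|Ww\|_\infty\le Ce^{-3\beta/(4h)}$. By \eqref{cauchy},
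\[
\|w-G(Ww)\|_\infty\le C_1e^{-\beta/h}+Ch^{-4}e^{-3\beta/(2h)} .
\]
For small $h$, the map $w\mapsto w-G(Ww)$ therefore sends the ball into itself. Brouwer's theorem gives a fixed point $w$, and $z=Ww$ satisfies $G(z)=0$. By \eqref{zero}, \eqref{cauchy} and Lemma \ref{lem:Y},
\[
Q_k(z)=1+o(h),\qquad H=1-(2d+\tfrac12)h+o(h).
\]
The conclusion follows from \eqref{realize}.
\end{proof}

\subsection{All regularization parameters at once}

\begin{theorem}\label{thm:lower}
Fix $d\ge0$, $m\ge1$, $\Gamma,R>1$ and $0<c<\frac{4d+1}2\ln\Gamma$. For every sufficiently small $\eps$ there are a dimension $n=O(1/\eps)$ and a nonempty open set of data $(A,\g_0,\alpha_0,\dots,\alpha_{d-1})$, with $\Gamma(A)<\Gamma$, on which method \eqref{rbb} satisfies
\begin{equation}\label{slow}
1+\eps<r_k<R\qquad(0\le k\le c/\eps)
\end{equation}
for every sequence $\tau_k\ge0$. The condition numbers in this set are close to one, to a degree that depends on $\eps$. If \eqref{slow} is required only for $\tau_k\equiv0$, the set can instead be chosen around a matrix with any prescribed $\kappa>1$. Consequently,
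\[
\lim_{\eps\to0}\ \eps N_d(\Gamma,R,\eps)=\frac{4d+1}2\ln\Gamma .
\]
\end{theorem}

\begin{proof}
Choose $\gamma$ with $2c/(4d+1)<\gamma<\ln\Gamma$, and apply Proposition \ref{prop:wave} with $h=\gamma\eps/c$. Then $K=\lfloor c/\eps\rfloor$, and $(4d+1)h/(2\eps)$ is a constant greater than one. So \eqref{slow} holds for $\tau_k\equiv0$ and small $\eps$. Varying $\lambda_1>0$ produces every $\kappa>1$.

For general parameters, the normalized iteration is
\begin{equation}\label{weighted}
u_{k+1,i}=|1-t_k\sigma_i|u_{k,i},\qquad
t_k=\frac{1+\sum_i\omega_{k,i}u_{k-d,i}^2}{\sum_i\omega_{k,i}\sigma_iu_{k-d,i}^2}\quad(k\ge d),
\end{equation}
where $\omega_{k,i}=(1+\tau_k\lambda_i^m)/(1+\tau_k\lambda_1^m)\in[1,\kappa^m]$. Near the constructed orbit, $r_0,\dots,r_K$ are continuous functions of the $\sigma_i$, the $u_{0,i}$, the numbers $t_0,\dots,t_{d-1}$ and finitely many $\omega_{k,i}$. They depend on nothing else. The strict inequalities \eqref{slow} thus persist in a neighborhood of these variables, centered at $\omega_{k,i}=1$, which does not depend on $\lambda_1$.

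Take $\lambda_1$ so large that all weights in $[1,\kappa^m]$ lie well inside this neighborhood. Since $A$ has simple spectrum, $\kappa$ and the normalized initial data depend continuously on $(A,\g_0,\alpha_0,\dots,\alpha_{d-1})$. This gives one open set for all sequences $\tau_k$. When $\tau_k\equiv0$, all weights equal one, and the same argument works for every $\lambda_1>0$.

Finally, \eqref{slow} gives $N_d(\Gamma,R,\eps)>c/\eps$. Together with Theorem \ref{thm:upper}, this proves the limit.
\end{proof}

\begin{remark}
Section \ref{sec:upper} and Proposition \ref{prop:wave} remain valid for $\lambda_1=0$. Suppose that $A\ne0$ is positive semidefinite and that $\delta=\min_\x\|A\x-\bb\|>0$. Then $\|\g_k\|^2=(1+r_k)\delta^2$. On such an inconsistent system, BB1 therefore reaches a residual of at most $\sqrt{2+\eps}\,\delta$, with worst-case time \eqref{law} for $d=1$. The balanced orbit shows that $\sqrt2$ cannot be reduced.
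\end{remark}

\section{The role of the regularization parameter}\label{sec:par}

A positive lower bound on the parameters lowers the threshold, by an amount that we can give exactly.

\begin{proposition}\label{prop:tau}
If a $d$-run is generated by \eqref{rbb} with $\tau_k\ge\tau\ge0$, then
\[
\liminf_{k\to\infty}r_k\le\frac{1+\tau\lambda_1^m}{1+\tau\lambda_2^m}.
\]
For every $A$, equality holds for some run with $\tau_k\equiv\tau$.
\end{proposition}

\begin{proof}
We use a spectral change of variables, as in \cite[Lemma 1]{YY1}. Put $\widetilde\g_k=(I+\tau A^m)^{1/2}\g_k$. The weight $(1+\tau_k\lambda^m)/(1+\tau\lambda^m)$ is nondecreasing in $\lambda$, so the $\widetilde\g_k$ are the gradients of a $d$-run. Its ratios satisfy
\[
\widetilde r_k\ge\frac{1+\tau\lambda_2^m}{1+\tau\lambda_1^m}\,r_k ,
\]
and Theorem \ref{thm:finite} gives the bound. For equality, give $\widetilde\g_0$ equal energy in the first two eigenspaces and none elsewhere, and take $\alpha_k\equiv(\lambda_1+\lambda_2)/2$.
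\end{proof}

This explains the restriction on $\kappa$ in Theorem \ref{thm:lower}. At a fixed $\kappa>1$ we have $\lambda_2/\lambda_1\ge1+(\kappa-1)/\Gamma$. The choice $\tau_k\equiv\lambda_1^{-m}$ then gives
\[
\Big(1+\frac{\kappa-1}{2\Gamma}\Big)r_k\le\widetilde r_k\le\kappa^mr_k .
\]
By Theorem \ref{thm:finite}, it reaches $r_k\le1$ in a time that does not depend on $\eps$.

We finish with the return property in \cite[Lemma 3]{Xu}. By Theorem \ref{thm:finite}, an $N\ge1$ with $r_{k+N}\le r_k$ exists whenever $r_k>1$. It can fail to exist at any level $a\in(0,1)$. Take $A=\operatorname{diag}(1,\kappa)$ with $\kappa>1/a$, and $d=m=1$. Then \eqref{weighted} becomes
\[
r_{k+1}=\frac{r_k}{(\omega_kr_{k-1})^2},
\]
where $\tau_k$ can be chosen to give any $\omega_k\in[1,\kappa)$. Let $a=r_0<r_1<\cdots$ be any increasing sequence bounded by $a^{1/3}$. The required weights $\omega_k=\sqrt{r_k/r_{k+1}}/r_{k-1}$ lie in $[1,1/a]$, and $t_0=1+\sqrt{r_1/r_0}$ supplies the first step. This RBB run never returns to an earlier level of the ratio.

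\end{document}
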